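# Exponential Instability and Periodic Solutions of Switched Systems with Hurwitz Linearizations: A Threshold at Dimension Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a switched system with finitely many $\mathcal C^1$ subsystems and a common equilibrium. Suppose that every Jacobian at the equilibrium is Hurwitz, while the linearized system is exponentially unstable under arbitrary switching. In the plane, Shevchenko and Liu found periodic solutions arbitrarily close to such an equilibrium. We prove that these solutions always exist in dimensions $n\le 7$, and that they can fail to exist in every dimension $n\ge 8$, even for two $\mathcal C^\infty$ subsystems. Their periods can always be kept bounded exactly when $n\le 3$. Existence follows from a criterion valid in all dimensions: it suffices that at most three irreducible diagonal blocks of the linearization are exponentially unstable. The linearized system itself has a periodic solution in every dimension.

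## 1. Introduction

Switching between stable differential equations can make an equilibrium unstable. Some switching signals then push trajectories away from the equilibrium, while constant signals bring them back. One may hope to balance these effects exactly and obtain a small periodic motion. This paper determines the dimensions in which the linearization guarantees that this can be done.

Let $\mathcal P$ be a finite set. For $p\in\mathcal P$, let $f_p$ be a $\mathcal C^1$ vector field near the origin of $\mathbb R^n$ such that $f_p(0)=0$ and $A_p:=Df_p(0)$ is Hurwitz. We study
$$\dot x(t)=f_{\sigma(t)}(x(t)) \tag{1.1}$$
and its linearization
$$\dot x(t)=A_{\sigma(t)}x(t). \tag{1.2}$$
The signal $\sigma:[0,\infty)\to\mathcal P$ is right-continuous and piecewise constant, with finitely many switches on bounded intervals. A *periodic solution* is a nonconstant solution which is periodic together with its signal.

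The closest earlier work is Shevchenko and Liu (2026), which gives a stability criterion for planar systems (1.2). Its Theorem 4.2(2) shows that if the criterion fails strictly, then (1.1) has periodic solutions in every neighbourhood of the origin. The proof finds a linear trajectory that returns to its initial ray with larger norm, and then uses the fact that certain planar curves must cross. The hypothesis has a natural meaning in any dimension, namely exponential instability of (1.2). The crossing argument has no counterpart for $n\ge3$. We ask whether the conclusion is also a planar phenomenon.

Two other lines of work are related. The first concerns linear systems on the boundary of stability. Periodic motions there were studied by Pyatnitskiy and Rapoport (1996). Bochi and Morris (2026) proved, for measurable convexified switching, that stability under all periodic laws implies uniform exponential stability when $n\le3$. An example of Morris, described in their paper, shows that this fails when $n=4$. These results do not address nonlinear perturbations of an unstable system.

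The second line concerns control sets. Grünvogel (2003) obtained control sets near a common equilibrium from Lyapunov exponents of both signs, under accessibility-type hypotheses on the nonlinear system. Colonius, Santana and Setti (2022) obtained conical control sets for bilinear systems under a rank condition on projective space. We impose no accessibility condition, and the nonlinear terms are arbitrary.

Our answer, for Hurwitz matrices $A_p$ with (1.2) exponentially unstable, is the following (Theorems 3.2 and 4.3).

| Dimension | Periodic solutions of (1.2) | Arbitrarily small periodic solutions of (1.1) |
|---|---|---|
| $n\le3$ | always exist | always exist, with bounded periods |
| $4\le n\le7$ | always exist | always exist, but the periods may have to diverge |
| $n\ge8$ | always exist | may fail to exist |

The main existence result, Theorem 3.5, depends only on the number of unstable irreducible blocks of the linearization. In particular, it covers irreducible linearizations in every dimension. Its proof uses the Lie group generated by the subsystems to construct signals whose Floquet multipliers cross the unit circle in a controlled way. Either some multiplier can be rotated along the circle, or each unstable block contributes at most one critical multiplier. Rotation always produces periodic solutions, and so do one, two or three critical multipliers. With four, the linear periodic solutions of a given amplitude can form a three-sphere. Our counterexample makes them drift along Kuperberg's aperiodic flow.

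Section 2 fixes notation. Section 3.1 treats the linear system and Section 3.2 the nonlinear one. Section 4 constructs the counterexamples and derives the dimension thresholds, and Section 5 concludes. The longer proofs from Sections 3.1 and 3.2 are in Appendices A and B.

## 2. Preliminaries

### 2.1. Standing assumptions and notation

Throughout, $\mathcal A=(A_p)_{p\in\mathcal P}$ is a finite family of real Hurwitz matrices, and $\rho$ denotes the spectral radius. Let $\Phi_\sigma(t)$ be the fundamental matrix of (1.2), and put
$$\lambda(\mathcal A)=\lim_{t\to\infty}\frac1t\log\sup_\sigma\|\Phi_\sigma(t)\|.$$
We call $\mathcal A$ *exponentially unstable* if $\lambda(\mathcal A)>0$. For a word $w=(p_1,\dots,p_N)$ and $t\in\mathbb R^N$, write
$$M_w(t)=e^{t_NA_{p_N}}\cdots e^{t_1A_{p_1}}.$$
When all the durations $t_i$ are positive, we call this matrix a *product*.

**Lemma 2.1.** *The family $\mathcal A$ is exponentially unstable if and only if some product has spectral radius greater than one.*

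*Proof.* Repeating such a product gives exponential growth. Conversely, the products of total duration one form a bounded set $\Sigma$ with joint spectral radius $e^{\lambda(\mathcal A)}$. By Berger and Wang (1992), the joint spectral radius of a bounded set $\Sigma$ equals $\limsup_{j\to\infty}\sup_{M\in\Sigma^j}\rho(M)^{1/j}$. ∎

We call $\mathcal A$ *forcing* if, for every $\mathcal C^1$ system (1.1) with linearization $\mathcal A$, every neighbourhood of the origin contains a periodic solution. We call it *uniformly forcing* if these solutions can be chosen with periods bounded by a constant depending only on $\mathcal A$.

*Remark 2.1.* If a solution satisfies $x(T)=x(0)\ne0$ with $T>0$ and $x(0)$ small, then repeating its signal gives a periodic solution. It is nonconstant because the origin is an isolated zero of each $f_p$.

### 2.2. Diagonal blocks

Choose a decomposition $\mathbb R^n=W_1\oplus\dots\oplus W_d$ in which all the $A_p$ are block upper triangular and the family of diagonal blocks on each $W_j$ is irreducible over $\mathbb R$. We call these $d$ families the *blocks* of $\mathcal A$. By the Jordan–Hölder theorem, they are unique up to order and simultaneous similarity. Let $\nu(\mathcal A)$ be the number of exponentially unstable blocks, counted with repetition.

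Write $\widehat A_p$ and $\widehat M_w(t)$ for the block diagonal parts of $A_p$ and $M_w(t)$. Then $\widehat M_w(t)$ is the corresponding product for the family $(\widehat A_p)$, and it has the same characteristic polynomial as $M_w(t)$.

**Lemma 2.2.** *The family $\mathcal A$ is exponentially unstable if and only if $\nu(\mathcal A)\ge1$. Moreover, $\nu(\mathcal A)\le n/2$.*

*Proof.* The first claim follows from Lemma 2.1. A one-dimensional block consists of finitely many negative numbers, so it is not unstable. ∎

## 3. Existence analysis

### 3.1. Analysis of the linear system

The following proposition supplies the signals used in the rest of the paper. It is proved in Appendix A.

**Proposition 3.1.** *Let $\mathcal A$ be exponentially unstable. There exist commuting real block diagonal matrices $H,Z$, both diagonalizable over $\mathbb C$, a word $w$, an open neighbourhood $\mathcal N\subset\mathbb R\times(0,\infty)$ of $(0,1)$, and a bounded smooth map $t:\mathcal N\to(0,\infty)^N$ such that*
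$$\widehat M_w(t(s,\theta))=e^{sZ+\theta H}. \tag{3.1}$$
*All eigenvalues of $Z$ have positive real part, $\rho(e^H)=1$, and one of the following holds.*

*(a) The matrix $H$ has a nonzero purely imaginary eigenvalue.*

*(b) Zero is the only eigenvalue of $H$ on the imaginary axis. Each space $\ker H\cap W_j$ has dimension at most one, and it is nonzero only if the block on $W_j$ is exponentially unstable. Any two two-dimensional blocks for which it is nonzero are similar.*

For $\zeta=(s,\theta)\in\mathcal N$ we abbreviate $M_\zeta=M_w(t(\zeta))$. Informally, increasing $s$ moves the critical multipliers out of the unit disc. In case (a), changing $\theta$ rotates some of them along the unit circle. In case (b), we set $k=\dim\ker H$, so that
$$1\le k\le\nu(\mathcal A). \tag{3.2}$$
In this case $Z$ preserves each line $\ker H\cap W_j$. Hence $Z|_{\ker H}$ is diagonal with positive entries $\gamma_1,\dots,\gamma_k$.

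**Theorem 3.2.** *In every dimension, an exponentially unstable system (1.2) with Hurwitz subsystems has a periodic solution.*

*Proof.* In case (b), the matrix $M_{(0,1)}$ has eigenvalue $1$. In case (a), let $ib\ne0$ be an imaginary eigenvalue of $H$, and choose $\theta$ near $1$ with $\theta b\in2\pi\mathbb Q$. Then a power of $M_{(0,\theta)}$ has eigenvalue $1$. In both cases, apply Remark 2.1 to a real eigenvector. ∎

### 3.2. Analysis of the nonlinear system

Let $F_\zeta(x)$ be the endpoint of the solution of (1.1) that starts at $x$ and follows the word $w$ with durations $t(\zeta)$. For small $x$, this is a $\mathcal C^1$ function of $(\zeta,x)$, with
$$F_\zeta(0)=0,\qquad DF_\zeta(0)=M_\zeta.$$
A *cycle of length $q$* is a sequence of nonzero points $(x_j)_{j\in\mathbb Z/q}$ such that $x_{j+1}=F_{\zeta_j}(x_j)$ for some $\zeta_j\in\mathcal N$.

By Remark 2.1 and Grönwall's inequality, a small cycle gives a periodic solution of norm at most $C\max_j\|x_j\|$, with $C$ independent of the cycle. Its period is at most $q\sup_{\zeta}\sum_i t_i(\zeta)$. It therefore suffices to find small cycles. The next two propositions are proved in Appendix B.

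**Proposition 3.3.** *In case (a), there is a prime $q$, depending only on $\mathcal A$, such that every neighbourhood of the origin contains a cycle of length $q$.*

This proposition places no restriction on the number or multiplicity of the critical multipliers. It also allows some of them to stay at $1$ while the others rotate.

**Proposition 3.4.** *Suppose that case (b) holds.*

1. *If $k$ is odd, every neighbourhood of the origin contains a cycle of length one.*
2. *If $k=2$, every neighbourhood of the origin contains a cycle.*

For the second assertion, we choose $s$ anew at each step so as to hold the amplitude nearly constant. The remaining motion is a circle homeomorphism. Its rotation number depends continuously on the amplitude, so it takes rational values.

**Theorem 3.5.** *Let $\mathcal A$ be a finite exponentially unstable family of Hurwitz matrices, in any dimension.*

1. *If $\nu(\mathcal A)=1$, in particular if $\mathcal A$ is irreducible, then $\mathcal A$ is uniformly forcing.*
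2. *If $\nu(\mathcal A)\le3$, then $\mathcal A$ is forcing.*

*Proof.* Apply Proposition 3.1. In case (a), Proposition 3.3 gives both conclusions. In case (b), inequality (3.2) gives $k=1$ under the first hypothesis and $k\in\{1,2,3\}$ under the second. Proposition 3.4 then applies. ∎

*Remark 3.1.* Suppose that some product with all durations greater than $\tau>0$ has spectral radius greater than one. Then the periodic solutions in Theorems 3.2 and 3.5 can be chosen with dwell time greater than $\tau$, and the bound on the periods then depends also on $\tau$. See Remark A.1.

## 4. Sharpness and consequences of Theorem 3.5

### 4.1. Systems with no periodic solutions

Let $\mathcal B=(B_p)$ be an exponentially unstable family of Hurwitz $2\times2$ matrices. It is irreducible by Lemma 2.2. Identify $\mathbb R^{2m}$ with the space of $2\times m$ matrices, with the Frobenius norm. The maps $X\mapsto B_pX$ form a family $\mathcal B^{\oplus m}$ with $\nu(\mathcal B^{\oplus m})=m$. We consider perturbations
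$$f_p(X)=B_pX+XK(X), \tag{4.1}$$
where $K$ is smooth, takes values in the skew-symmetric $m\times m$ matrices, and satisfies $K(0)=0$. Their linearization is $\mathcal B^{\oplus m}$.

**Lemma 4.1.** *Let $\Phi_\sigma$ be the fundamental matrix for $\mathcal B$. Every solution of the switched system defined by (4.1) satisfies*
$$\|X(t)\|=\|\Phi_\sigma(t)X(0)\|\qquad(t\ge0).$$
*If $X(T)=X(0)\ne0$ for some $T>0$, then $X(0)$ has rank one.*

*Proof.* Since $K$ is skew-symmetric, $Q=XX^\top$ satisfies $\dot Q=B_\sigma Q+QB_\sigma^\top$. Thus $Q(t)=\Phi_\sigma(t)Q(0)\Phi_\sigma(t)^\top$. Taking traces gives the first claim, and also global existence. Each $B_p$ has negative trace, so $0<\det\Phi_\sigma(T)<1$. Hence $Q(T)=Q(0)$ forces $\det Q(0)=0$. ∎

We use the following form of K. Kuperberg's (1994) counterexample to the Seifert conjecture. *A closed smooth manifold of dimension at least three that has a nowhere vanishing vector field also has a nowhere vanishing $\mathcal C^\infty$ vector field without closed orbits* (Kuperberg and Kuperberg, 1996; Theorem 11 of the arXiv version).

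**Theorem 4.2.** *Let $\mathcal B$ be as above.*

1. *There is a $\mathcal C^\infty$ system (4.1) on $\mathbb R^8$, with linearization $\mathcal B^{\oplus4}$, in which no nonzero solution visits any point twice.*
2. *There is a cubic polynomial system (4.1) on $\mathbb R^4$, with linearization $\mathcal B^{\oplus2}$, in which every periodic solution in the ball of radius $r$ has period at least $\pi/r^2$.*

*In both systems, every subsystem is globally exponentially stable.*

*Proof.* The last assertion follows from Lemma 4.1.

For part 1, note that $\mathbb{RP}^3\cong SO(3)$ has a nowhere vanishing vector field. It therefore has a smooth one with neither zeros nor closed orbits. Lift this field to a tangent field $Y$ on $S^3\subset\mathbb R^4$, so that $Y(-v)=-Y(v)$.

The skew-symmetric matrix $vY(v)^\top-Y(v)v^\top$ is even in $v$. The map $v\mapsto vv^\top$ embeds $\mathbb{RP}^3$ in the space of symmetric $4\times4$ matrices. Hence there is a smooth function $K_0$ on that space, with skew-symmetric values, such that
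$$K_0(vv^\top)=vY(v)^\top-Y(v)v^\top\qquad(v\in S^3).$$
Define
$$K(X)=e^{-1/\|X\|^2}K_0\!\left(\frac{X^\top X}{\|X\|^2}\right),\qquad K(0)=0.$$
Every derivative of the second factor grows at most like a power of $1/\|X\|$ near zero, so $K$ is $\mathcal C^\infty$.

Suppose that $X(T)=X(0)\ne0$. By Lemma 4.1, $X(0)=x_0v_0^\top$ with $x_0\in\mathbb R^2\setminus\{0\}$ and $v_0\in S^3$. At a matrix $X=xv^\top$ with $v\in S^3$, we have $XK(X)=e^{-1/\|x\|^2}xY(v)^\top$. By uniqueness of solutions, $X(t)=x(t)v(t)^\top$, where
$$\dot x=B_\sigma x,\qquad \dot v=e^{-1/\|x\|^2}Y(v).$$
Whatever the signal, $v$ moves strictly forward along an orbit of $Y$. But $X(T)=X(0)$ requires $v(T)=\pm v_0$. This gives a closed orbit on $\mathbb{RP}^3$, a contradiction.

For part 2, take $K(X)=\|X\|^2R$, where $R$ is the planar rotation by $\pi/2$. A periodic solution again has the form $x(t)v(t)^\top$, now with $v\in S^1$ and $\dot v=\|x\|^2R^\top v$. The condition $v(T)=\pm v(0)$ gives
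$$\pi\le\int_0^T\|X(t)\|^2\,dt\le Tr^2. \qquad ∎$$

*Remark 4.1.* The same proof applies when $f_{\sigma(t)}$ is replaced by a measurable convex combination of the $f_p$. Thus the absence of periodic solutions is not caused by our restriction on signals.

*Example 4.1.* Take the matrices
$$B_1=\begin{pmatrix}-1&4\\-1&-1\end{pmatrix},\qquad B_2=B_1^\top$$
from Example 4.1 of Shevchenko and Liu (2026). Both have eigenvalues $-1\pm2i$. The product $e^{tB_2}e^{tB_1}$ is symmetric and equals $I+t(B_1+B_2)+O(t^2)$. Since $B_1+B_2$ has eigenvalue $1$, the pair is exponentially unstable.

One, two or three copies of this pair are forcing, by Theorem 3.5. Four copies are not, by Theorem 4.2. Yet under each signal, the aperiodic system has exactly the same solution norms as its linearization, which has periodic solutions. ∎

### 4.2. The dimension thresholds

**Theorem 4.3.** *Let $n\ge2$, and consider all finite exponentially unstable families of Hurwitz $n\times n$ matrices.*

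1. *All of them are forcing if and only if $n\le7$.*
2. *All of them are uniformly forcing if and only if $n\le3$.*

*For each $n\ge8$, there is a system with two $\mathcal C^\infty$ subsystems and such a linearization that has no periodic solution at all.*

*Proof.* By Lemma 2.2, $\nu(\mathcal A)\le3$ when $n\le7$, and $\nu(\mathcal A)=1$ when $n\le3$. Theorem 3.5 gives the positive statements. For the negative ones, apply Theorem 4.2 to Example 4.1 and append the required number of coordinates satisfying $\dot y=-y$. These coordinates vanish along any periodic solution. ∎

In the first exceptional dimension, we can say which linearizations are responsible.

**Corollary 4.4.** *Let $\mathcal A$ be an exponentially unstable Hurwitz family on $\mathbb R^8$. If $\mathcal A$ is not forcing, its blocks are four copies of one planar family. If $\mathcal A$ is completely reducible, the converse also holds.*

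*Proof.* If $\mathcal A$ is not forcing, Propositions 3.3 and 3.4 leave only case (b) with $k\ge4$. There are then exactly four blocks, each two-dimensional and each meeting $\ker H$ nontrivially. They are similar by Proposition 3.1. The converse is Theorem 4.2(1). ∎

Finally, we obtain a form of Lyapunov's indirect method in which periodic solutions are the only obstruction to stability.

**Corollary 4.5.** *Suppose that the $A_p$ are Hurwitz, that $\lambda(\mathcal A)\ne0$, and that either $n\le7$ or $\mathcal A$ is irreducible. Then (1.1) is locally uniformly asymptotically stable if and only if some neighbourhood of the origin contains no periodic solution.*

*Proof.* If $\lambda(\mathcal A)<0$, the transition matrices of (1.2) decay exponentially, uniformly in $\sigma$. Variation of constants and Grönwall's inequality give local uniform exponential stability of (1.1), so both statements hold. If $\lambda(\mathcal A)>0$, both fail by Theorem 3.5 and Lemma 2.2. ∎

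## 5. Conclusion

For Hurwitz subsystems, exponential instability of the linearization forces small periodic solutions through dimension seven and in no higher dimension. The first exceptional dimension is $8=2\cdot4$: an unstable block needs two dimensions, and four such blocks are needed to make room for an aperiodic flow on $S^3$. We have not treated the boundary case $\lambda(\mathcal A)=0$. Our aperiodic examples are smooth but not analytic, so they do not determine the threshold for analytic subsystems.

## Appendix A. Technical proofs from Section 3.1

The first two steps below use standard ideas from geometric control theory: interior points of system semigroups (Jurdjevic and Sussmann, 1972) and regular elements among those points (San Martin and Tonelli, 1995).

Let $\mathfrak g$ be the real Lie algebra generated by the $\widehat A_p$. Let $G$ be the connected matrix group with Lie algebra $\mathfrak g$, with its Lie group topology. Since $\mathfrak g$ acts completely reducibly, we have $\mathfrak g=\mathfrak z\oplus\mathfrak s$, where $\mathfrak s$ is semisimple and the centre $\mathfrak z$ consists of matrices diagonalizable over $\mathbb C$ (Jacobson, 1962, Chapter III, Theorem 10). Accordingly, $G=\exp(\mathfrak z)G_s$, where $G_s$ is connected with Lie algebra $\mathfrak s$.

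Each $W_j\otimes\mathbb C$ is either irreducible or the sum of two conjugate irreducible modules. Fix $p_0\in\mathcal P$, and let $Z$ be the $\mathfrak z$-component of $-\widehat A_{p_0}$. On each of these irreducible modules $U$, the centre acts by scalars and $\mathfrak s$ acts with trace zero. Thus $Z$ acts on $U$ by the scalar
$$\gamma_U=-\frac{\operatorname{tr}(\widehat A_{p_0}|_U)}{\dim U},\qquad \operatorname{Re}\gamma_U>0. \tag{A.1}$$

*Proof of Proposition 3.1.*

**Step 1: an open set of products.** Let $\Omega\subset G$ consist of the matrices $\widehat M_w(t)$ for which all $t_i>0$ and $\widehat M_w:\mathbb R^N\to G$ is a submersion at $t$. This set is open. It is preserved by multiplication on either side by block diagonal products, and by lengthening the last duration.

The one-parameter groups $e^{t\widehat A_p}$ generate $G$. Hence the images of the countably many maps $\widehat M_w:\mathbb R^N\to G$ cover $G$. By Sard's theorem, one of these maps is a submersion somewhere. Being analytic, it is a submersion on a dense subset of $\mathbb R^N$. Therefore $\Omega$ accumulates at the identity.

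By Lemma 2.1, some block diagonal product $g_0$ has $\rho(g_0)>1$. For $u\in\Omega$ near the identity, we have $g_0u\in\Omega$ and $\rho(g_0u)>1$. Lengthening the last duration makes this product tend to zero. By continuity, there is $g_*\in\Omega$ with $\rho(g_*)=1$.

**Step 2: passage to a Cartan subalgebra.** Let $\mathbf G_s\subset GL_n(\mathbb C)$ be the connected semisimple algebraic group with Lie algebra $\mathfrak s\otimes\mathbb C$. Its regular semisimple elements form a nonempty Zariski-open set, and each of them lies in a unique maximal torus (Borel, 1991, §12). Since $\mathfrak s$ is a real form, these elements are dense in $G_s$.

By (A.1), for every $g\in G$ the function
$$\tau\longmapsto\rho(e^{\tau Z}g)=\max_U e^{\tau\operatorname{Re}\gamma_U}\rho(g|_U)$$
is strictly increasing. Write $g_*=e^{Z_*}a_*$ with $Z_*\in\mathfrak z$ and $a_*\in G_s$. For small $\epsilon>0$, the arc $e^{\tau Z+Z_*}a_*$, $|\tau|\le\epsilon$, lies in $\Omega$. Its spectral radius is below one at one end and above one at the other. These properties persist when $a_*$ is replaced by a nearby regular semisimple $a\in G_s$. We obtain
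$$g=e^{Z'}a\in\Omega,\qquad Z'\in\mathfrak z,\qquad\rho(g)=1.$$

Since $a$ is real, the maximal torus containing it is invariant under complex conjugation. Its Lie algebra is therefore $\mathfrak t\otimes\mathbb C$ for some $\mathfrak t\subset\mathfrak s$. Write $a=e^X$ with $X\in\mathfrak t\otimes\mathbb C$. Then $a^2=a\bar a=e^{X+\bar X}$.

Put $\mathfrak h=\mathfrak z\oplus\mathfrak t$. This is a commutative space of matrices diagonalizable over $\mathbb C$. We have shown that $g^2\in\Omega\cap\exp\mathfrak h$ and $\rho(g^2)=1$.

**Step 3: choice of $H$.** The *weights* are the simultaneous eigenvalues of $\mathfrak h$, regarded as real-linear maps $\chi:\mathfrak h\to\mathbb C$. Consider the polyhedral cone
$$\mathcal K=\{X\in\mathfrak h:\operatorname{Re}\chi(X)\le0\text{ for all weights }\chi\}.$$
By (A.1), it contains $-Z$ in its interior, and its boundary is $\{X:\rho(e^X)=1\}$. By Step 2, the open set $\mathcal O=\{X\in\mathfrak h:e^X\in\Omega\}$ meets this boundary. It therefore meets the relative interior $\mathcal F$ of a facet. Write the span of $\mathcal F$ as $\ker\ell$, where $\ell:\mathfrak h\to\mathbb R$ is linear and $\ell(Z)=1$.

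Call a weight *critical* if its real part vanishes on $\mathcal F$. Every other weight has negative real part throughout $\mathcal F$.

If some critical weight is not identically zero on $\ker\ell$, choose $H\in\mathcal O\cap\mathcal F$ at which it is nonzero. This gives case (a). Otherwise,
$$\chi=\chi(Z)\,\ell\quad\text{for every critical weight }\chi, \tag{A.2}$$
and we choose any $H\in\mathcal O\cap\mathcal F$. Zero is then the only eigenvalue of $H$ on the imaginary axis.

In both cases $e^H\in\Omega$. Composing a local section of the corresponding submersion with $(s,\theta)\mapsto e^{sZ+\theta H}$ gives (3.1). It remains to deduce the other assertions of (b) from (A.2).

**Step 4: the critical weights are real.** Suppose that $W=W_j$ meets $\ker H$ nontrivially. Let $\chi=\gamma\ell$ be a critical weight of an irreducible summand $U$ of $W\otimes\mathbb C$, where $\gamma=\gamma_U$. By (A.2), the critical weights of $W\otimes\mathbb C$ are precisely $\gamma\ell$ and $\bar\gamma\ell$.

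We claim that $\ell|_{\mathfrak t}\ne0$. Otherwise, $\chi$ agrees with $X\mapsto\operatorname{tr}(X|_U)/\dim U$ on both $\mathfrak z$ and $\mathfrak t$. This gives $\operatorname{tr}(H|_U)=0$ and $\det(e^H|_U)=1$. But $e^H|_U$ is a product of exponentials of Hurwitz matrices with positive durations, so its determinant has modulus less than one. This proves the claim.

Extend $\ell$ and the weights complex-linearly. The coroots span $\mathfrak t\otimes\mathbb C$, so there is a coroot $\alpha^\vee$ with $\ell(\alpha^\vee)\ne0$. Weights take integer values on coroots. Thus $\gamma\ell(\alpha^\vee)$ and $\bar\gamma\ell(\alpha^\vee)$ are nonzero integers of equal modulus, and $\bar\gamma=\pm\gamma$. Since $\operatorname{Re}\gamma>0$, the number $\gamma$ is real and positive.

Consequently, $\chi$ is the only critical weight of $W\otimes\mathbb C$, and its weight space is $(\ker H\cap W)\otimes\mathbb C$.

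**Step 5: each block contributes at most once.** Choose $H'\in\mathfrak h\otimes\mathbb C$ close to $H$ such that $\operatorname{Re}\alpha(H')\ne0$ for all roots $\alpha$. Declare $\alpha$ positive when this number is positive. If $H'$ is close enough to $H$, every critical weight has larger real part at $H'$ than every noncritical weight. Hence $\chi+\alpha$ is not a weight of $W\otimes\mathbb C$ for any positive root $\alpha$.

A nonzero $v\in\ker H\cap W$ is therefore a highest weight vector. It generates $W$, by irreducibility, and so it generates $W\otimes\mathbb C$. A finite-dimensional module generated by a highest weight vector is irreducible, is determined up to isomorphism by that weight, and has a one-dimensional highest weight space (Humphreys, 1972, §20; here the centre acts by the scalars $\chi|_{\mathfrak z}$). It follows that $\dim(\ker H\cap W)=1$.

For small $s>0$, the product $e^{sZ+H}$ has the eigenvalue $e^{s\gamma}>1$ on $W$. This block is therefore exponentially unstable.

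Finally, suppose that $\dim W=2$. The eigenvalues of a coroot in a two-dimensional module lie in $\{0,\pm1\}$. Using the coroot fixed in Step 4, we get $\gamma=1/|\ell(\alpha^\vee)|$. All such blocks thus have the same highest weight. They are similar over $\mathbb C$, and hence over $\mathbb R$. ∎

*Remark A.1.* To prove Remark 3.1, use only durations greater than $\tau$, both for $g_0$ and in the definition of $\Omega$. The only step that changes is finding an element of $\Omega$ with spectral radius greater than one.

Let $\Pi$ be the spectral projection of $g_0$ for an eigenvalue $\mu$ with $|\mu|>1$. For the word found in Step 1, the analytic function $\operatorname{tr}(\Pi\widehat M_w(t))$ is nonzero at $t=0$. Hence $\operatorname{tr}(\Pi u)\ne0$ for some $u\in\Omega$. The rational function $\sum_j\operatorname{tr}(g_0^ju)z^j$ then has a pole at $1/\mu$, so its coefficients are unbounded. Thus $\rho(g_0^ju)>1$ for some $j$.

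## Appendix B. Technical proofs from Section 3.2

### B.1. Proof of Proposition 3.3

We encode cycles as zeros of a map that commutes with the cyclic shift. Winding number obstructions of this kind belong to topological bifurcation theory; see Alexander and Yorke (1978) and Ize and Vignoli (2003). We prove the version we need. Estimate (B.2) is in the spirit of Shub and Sullivan (1974), and the comparison of Euler classes is the usual cohomological argument for theorems of Borsuk–Ulam type.

**Lemma B.1.** *Let $q$ be an odd prime, and put $\omega=e^{2\pi i/q}$. Let $D\subset\mathcal N$ be a closed disc containing a point $\zeta_*$ with $\rho(M_{\zeta_*})<1$. For $1\le a\le(q-1)/2$, suppose that $\det(\omega^aI-M_\zeta)$ does not vanish on $\partial D$, and let $d_a$ be its winding number. If*
$$\sum_{a=1}^{(q-1)/2}\frac{d_a}{a}\ne0\quad\text{in }\mathbb F_q, \tag{B.1}$$
*then there are arbitrarily small cycles of length $q$.*

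*Proof.* Let $\Gamma=\mathbb Z/q$ act on $V=(\mathbb R^n)^{\mathbb Z/q}$ by the shift $(x_j)_j\mapsto(x_{j+1})_j$. For small $X=(x_j)_j\in V$, define the equivariant map
$$\Psi_\zeta(X)=(x_{j+1}-F_\zeta(x_j))_j.$$
Its nonzero zeros are cycles.

Write $V=V_0\oplus V'$, where $V_0\cong\mathbb R^n$ consists of the constant sequences and $V'$ of the sequences with sum zero. Correspondingly, write $X=X^0+X'$ and $\Psi=\Psi^0+\Psi'$. We have
$$V'=\bigoplus_{a=1}^{(q-1)/2}V_a,\qquad V_a=\{(\operatorname{Re}(\omega^{aj}z))_j:z\in\mathbb C^n\}\cong\mathbb C^n.$$
On $V_a$, the shift acts as $\omega^a$ and $D\Psi_\zeta(0)$ acts as $\omega^aI-M_\zeta$. Thus $L_\zeta=D\Psi_\zeta(0)|_{V'}$ is invertible for $\zeta\in\partial D$. Since $\Psi'_\zeta(X^0)=0$ and $\Psi$ is $\mathcal C^1$, the mean value inequality gives
$$\|\Psi'_\zeta(X)-L_\zeta X'\|\le\tfrac12\|L_\zeta X'\| \tag{B.2}$$
for all $\zeta\in\partial D$ and all sufficiently small $X$.

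Let $S_r$ be the sphere of a sufficiently small radius $r$ in $V$. Suppose, for a contradiction, that $\Psi$ has no zero on $D\times S_r$.

**Step 1: deformation to a linear map.** On $\partial D\times S_r$, perform the following equivariant homotopies in order. In each, $\tau$ decreases from $1$ to $0$:
$$\Psi^0_\zeta(X^0+\tau X')+\tau\Psi'_\zeta(X)+(1-\tau)L_\zeta X',$$
$$\Psi^0_{\tau\zeta+(1-\tau)\zeta_*}(X^0)+L_\zeta X',$$
$$X^0-\tau F_{\zeta_*}(X^0)+L_\zeta X'.$$
A zero of any of these maps has $X'=0$; for the first, this follows from (B.2). The first two therefore have no zeros, by our supposition. The third has none because $I-\tau M_{\zeta_*}$ is invertible for all $\tau\in[0,1]$ and $r$ is small.

The final map is $\Lambda_\zeta=I\oplus L_\zeta$. By inserting the homotopies in a collar of $\partial D$, we extend $\Lambda$ to an equivariant map $D\times S_r\to V\setminus\{0\}$. Extending by positive homogeneity gives a continuous family of equivariant maps $\Theta_\zeta:V\to V$, $\zeta\in D$. Each vanishes only at zero, and $\Theta_\zeta=\Lambda_\zeta$ on $\partial D$.

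**Step 2: two Euler classes agree.** Form $S^2$ from $D$ and a second copy $D^*$. Define a $\Gamma$-vector bundle $\xi$ over $S^2$ by gluing $(\zeta,X)\in\partial D\times V$ to $(\zeta,\Lambda_\zeta X)\in\partial D^*\times V$. Let $\eta=S^2\times V$. The splitting of $V$ gives $\xi=\xi_0\oplus\xi'$ and $\eta=\eta_0\oplus\eta'$.

The maps $\Theta_\zeta$ over $D$ and the identity over $D^*$ define an equivariant fibre-preserving map $\Theta:\xi\to\eta$. It sends nonzero vectors to nonzero vectors. By equivariance, it restricts to a map $\Theta_0:\xi_0\to\eta_0$.

Apply the Borel construction, so that all these bundles have base $S^2\times B\Gamma$, and use cohomology with coefficients in $\mathbb F_q$. The bundles $\xi_0,\eta_0$ are trivial and $\xi',\eta'$ are complex, so all are oriented. Denote Thom classes by $u$ and Euler classes by $e$. The base is connected and $\Theta$ is the identity on some fibres. Hence
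$$\Theta^*u_\eta=u_\xi,\qquad\Theta_0^*u_{\eta_0}=u_{\xi_0}.$$
The restriction of $u_\xi$ to $\xi_0$ is $e(\xi')u_{\xi_0}$, and similarly for $\eta$. Restricting the first identity to $\xi_0$ and using the Thom isomorphism gives
$$e(\xi')=e(\eta'). \tag{B.3}$$

**Step 3: computation.** Let $\kappa$ be the orientation class in $H^2(S^2;\mathbb F_q)$. Let $y\in H^2(B\Gamma;\mathbb F_q)$ be the first Chern class of the character $\omega$. All powers of $y$ are nonzero, and $\kappa^2=0$.

The bundle over $S^2$ coming from $V_a$ is the sum of a trivial bundle and a line bundle with first Chern class $\varepsilon d_a\kappa$. The sign $\varepsilon=\pm1$ is independent of $a$. With $m=n(q-1)/2$, we obtain
$$e(\xi')=\prod_a(ay)^{n-1}(ay+\varepsilon d_a\kappa)
=e(\eta')+\varepsilon\Big(\prod_a a^n\Big)\Big(\sum_a\frac{d_a}{a}\Big)\kappa y^{m-1}.$$
The last term is nonzero by (B.1) and the Künneth formula. This contradicts (B.3). Hence $\Psi$ has a zero on $D\times S_r$ for every sufficiently small $r$. ∎

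*Proof of Proposition 3.3.* Let $(h_j,z_j)$, $1\le j\le n$, be the simultaneous eigenvalues of $(H,Z)$. This list is invariant under conjugation. By (3.1), the eigenvalues of $M_{(s,\theta)}$ are
$$\mu_j(s,\theta)=e^{sz_j+\theta h_j}.$$

Fix an eigenvalue $ib_1$ of $H$ with $b_1>0$. Let $J$ be the set of indices for which $h_j$ is a positive rational multiple of $ib_1$. For $j\in J$, write $h_j=im_jb$, with a common $b>0$ and positive integers $m_j$.

Choose a large odd prime $q$ that divides neither any $m_j$ nor the numerator of the positive rational number $\sum_{j\in J}1/m_j$. If $q$ is large enough, there is an integer $c$ not divisible by $q$ such that
$$\zeta_0=\Big(0,\frac{2\pi c}{qb}\Big)\in\mathcal N.$$
For $j\in J$, we have $\mu_j(\zeta_0)=\omega^{cm_j}\ne1$. Apart from these eigenvalues and their conjugates, every eigenvalue at $\zeta_0$ lies inside the unit disc, equals $1$, or is not a root of unity.

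For $j\in J$, the real-linear map $(s,\theta)\mapsto sz_j+i\theta m_jb$ has determinant $m_jb\operatorname{Re}z_j>0$. Thus $\mu_j$ is an orientation-preserving local diffeomorphism into $\mathbb C$, while $\bar\mu_j$ reverses orientation. For a small disc $D$ centred at $\zeta_0$, the winding numbers in Lemma B.1 are therefore defined and equal
$$d_a=\#\{j\in J:cm_j\equiv a\}-\#\{j\in J:cm_j\equiv-a\},$$
with congruences modulo $q$. Each $j\in J$ contributes to exactly one $d_a$ with $1\le a\le(q-1)/2$. Consequently,
$$\sum_a\frac{d_a}{a}=\frac1c\sum_{j\in J}\frac1{m_j}\ne0\quad\text{in }\mathbb F_q.$$
Any point of $D$ with $s<0$ serves as $\zeta_*$, so Lemma B.1 applies. ∎

### B.2. Proof of Proposition 3.4

For part 2 we use the persistence theorem for normally hyperbolic manifolds (Fenichel, 1971; Hirsch, Pugh and Shub, 1977, Theorem 4.1), in the following special case.

*Let $P_0$ be a $\mathcal C^1$ embedding, defined near a smooth circle $C\subset\mathbb R^n$, that fixes $C$ pointwise. Suppose that $DP_0$ preserves a continuous complement of $TC$ and uniformly contracts it in some norm. Then $C$ has a compact tubular neighbourhood $\mathcal U$ with the following property. Every map $P$ sufficiently $\mathcal C^1$-close to $P_0$ has an invariant $\mathcal C^1$ circle $C_P\subset\mathcal U$ which is a graph over $C$, depends continuously on $P$, and contains every full orbit of $P$ lying in $\mathcal U$.*

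Projection onto $C$ conjugates $P|_{C_P}$ to an orientation-preserving circle homeomorphism that depends continuously on $P$. Its rotation number is therefore continuous in $P$.

*Proof of Proposition 3.4.* For small $s$, the matrix $M_{(s,1)}$ has the eigenvalues $e^{s\gamma_1},\dots,e^{s\gamma_k}$. Its other eigenvalues lie inside the unit disc.

**Case 1: $k$ is odd.** We use the degree argument of Krasnosel'skii (1964). For small $\delta>0$, the determinants of $I-M_{(-\delta,1)}$ and $I-M_{(\delta,1)}$ have opposite signs. The maps $x\mapsto x-F_{(\pm\delta,1)}(x)$ thus have different Brouwer degrees on every sufficiently small ball about the origin. By homotopy invariance, $F_{(s,1)}$ has a fixed point on the boundary of that ball for some $s\in[-\delta,\delta]$.

**Case 2: $k=2$.** We first construct an attracting circle for the block diagonal linear system. Write $\mathbb R^n=E\oplus E'$, with $E=\ker H$ and $E'=\operatorname{im}H$. Both spaces are invariant under $Z$, and $\rho(e^H|_{E'})<1$.

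Let $C$ be the unit circle of $E$, in coordinates where $Z|_E=\operatorname{diag}(\gamma_1,\gamma_2)$. Points near $C$ have smooth coordinates $(v,\tau,y)$ given by
$$u=e^{\tau Z}v+y,\qquad v\in C,\quad\tau\in\mathbb R,\quad y\in E'.$$
Put $s(u)=-\tau/2$. For a family $g=(g_p)$ of $\mathcal C^1$ vector fields, let $P_g(u)$ be the endpoint of the trajectory of $g$ from $u$ along the word $w$ with durations $t(s(u),1)$.

Fix a large ball containing all these trajectories for $g=(\widehat A_p)$ in its interior. For $g$ that is $\mathcal C^1$-close to $(\widehat A_p)$ on this ball, $P_g$ is defined on a fixed neighbourhood of $C$. By the variational equations, $g\mapsto P_g$ is continuous in the $\mathcal C^1$ topologies.

For $g=(\widehat A_p)$, formula (3.1) shows that $P_g$ is the map
$$(v,\tau,y)\longmapsto\big(v,\ \tau/2,\ e^{H-\tau Z/2}y\big).$$
It fixes $C$ pointwise, and its derivative in the remaining directions is $\tfrac12\oplus e^H|_{E'}$. The persistence theorem therefore applies.

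We next rescale (1.1) into a small perturbation of this system. Let $\Delta_\epsilon$ act on $W_j$ by $\epsilon^j$. Since the $A_p$ are block upper triangular, $\Delta_\epsilon^{-1}A_p\Delta_\epsilon\to\widehat A_p$ as $\epsilon\to0$. Define
$$g_p^r(u)=r^{-1}\Delta_\epsilon^{-1}f_p(r\Delta_\epsilon u)\quad(r>0),\qquad g_p^0(u)=\Delta_\epsilon^{-1}A_p\Delta_\epsilon u.$$
Fix $\epsilon$ small, and then $r_0$ small. The path $r\mapsto g^r$, $0\le r\le r_0$, is continuous in $\mathcal C^1$ and stays within the range of the persistence theorem. Let $\varrho(r)\in\mathbb R/\mathbb Z$ be the rotation number of $P_{g^r}$ on its invariant circle. It is continuous in $r$.

For any $r_1\in(0,r_0]$, we claim that $\varrho(r)$ is rational for some $r\in(0,r_1]$. If $\varrho$ is nonconstant on $[0,r_1]$, its image contains an arc and the claim follows. It remains to show that $\varrho(0)=0$, provided $\epsilon$ was chosen small enough.

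The matrix $\Delta_\epsilon^{-1}M_{(0,1)}\Delta_\epsilon$ has eigenvalue $1$ and tends to $e^H$ as $\epsilon\to0$. Its unit fixed vectors therefore approach $\ker(e^H-I)=E$. Scale one of them so that its $E$-component lies on $C$. For small $\epsilon$, the resulting point $u$ lies in $\mathcal U$ and has $s(u)=0$. It is thus fixed by $P_{g^0}$ and belongs to the invariant circle. Hence $\varrho(0)=0$, which proves the claim.

An orientation-preserving circle homeomorphism with rational rotation number has a periodic orbit. So, for arbitrarily small $r>0$, the map $P_{g^r}$ has a periodic orbit $(u_j)$ in $\mathcal U$. The points $x_j=r\Delta_\epsilon u_j$ are nonzero and satisfy
$$x_{j+1}=F_{(s(u_j),1)}(x_j).$$
They form a cycle of size $O(r)$. ∎
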